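# A counting proof of convergence for the recurrent perceptron learning algorithm with finitely many bipolarity corrections

Claude

*Autonomous unpublished manuscript*

**Abstract** The Recurrent Perceptron Learning Algorithm (RPLA) trains a Cellular Neural Network (CNN) by additive updates, which are corrected when they violate the bipolarity constraint. For runs with bipolar steady-state outputs and finitely many corrections, finite convergence is proved by inspecting a single template coefficient. The proof needs no solution vector, norm estimate or small learning rate. An example shows that, when corrections rescale the weight vector, separability and a small learning rate do not ensure convergence. Under a weak separation inequality and a small learning rate, convergence is recovered if corrections suitably reset the self-feedback alone, or if the run starts near the separating vector. The exact hypotheses of the convergence theorem of Güzeliş, Karamahmut and Genç were not available to me, so the comparison with that theorem is conditional.

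**Key words** Cellular neural networks · Supervised learning · Perceptron rule · Finite convergence

## 1 Introduction

The CNN of Chua and Yang (1988) is a finite rectangular array of cells governed by

$$\dot x_{i,j}=-Ax_{i,j}+\sum_{k,l\in\{-1,0,1\}}\left(w_{k,l}\,y_{i+k,j+l}+z_{k,l}\,u_{i+k,j+l}\right)+I,\tag{1}$$

$$y_{i,j}=f(x_{i,j})=\tfrac12\left(|x_{i,j}+1|-|x_{i,j}-1|\right).\tag{2}$$

Here $A>0$, the inputs $u_{i,j}\in[-1,1]$ are constant, and boundary values are fixed in $[-1,1]$. Both templates are taken to be symmetric: $w_{k,l}=w_{-k,-l}$ and $z_{k,l}=z_{-k,-l}$. Let $a_1,\dots,a_4$ be the feedback weights of the four pairs of opposite neighbors, and let $a_5=w_{0,0}$ be the self-feedback. With $b_1,\dots,b_5$ defined likewise from $z_{k,l}$, the adjustable parameters form the vector

$$w=[a_1\ \cdots\ a_5\ \ b_1\ \cdots\ b_5\ \ I]^T\in\mathbb R^{11}.\tag{3}$$

Symmetric feedback makes every trajectory tend to an equilibrium. Under the *bipolarity constraint* $a_5>A$, stable equilibria have outputs $\pm1$ (Chua and Yang 1988).

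The RPLA (Güzeliş and Karamahmut 1994) carries the perceptron rule (Rosenblatt 1962) over to these networks. Theorem 3 of Güzeliş et al. (1999) asserts that, if a solution exists and certain further conditions hold, a sufficiently small constant learning rate leads to a solution in finitely many steps.

There are two standard proofs for statements of this kind. Block (1962) and Novikoff (1962) compare the norm of the weight vector with its inner product with a solution. Ridgway (1962), as presented by Block and Levin (1970), shows that the squared distance to a suitable solution falls by a fixed amount at each step. Bauschke and Tung (2026) give a short and general form of the latter argument. Both proofs need a reference vector, a margin, a bound on the updates and a quadratic estimate.

This paper shows that none of these is needed when the bipolarity constraint is violated only finitely often and the outputs are bipolar (Theorem 1). Every mismatching cell lowers $a_5$ by exactly the learning rate, while $a_5$ has to remain above $A$. This decrease is immediate from the rules of Güzeliş and Karamahmut, and I believe it was known to them. What is offered here is its use as the whole convergence proof.

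The comparison with their Theorem 3 has a limitation. Only the abstract and introduction of Güzeliş et al. (1999) were available to me, and these do not list its conditions. The update rule below follows the verbal rules in the abstract of the 1994 paper. Its batch form and the magnification rule are given as I recall them from those authors' work. There are three possibilities.

1. If Theorem 3 concerns runs that violate the constraint never or only finitely often, then Theorem 1 proves it in full and makes its other conditions unnecessary.
2. If it allows arbitrary initial vectors and unlimited magnifications, and its conditions are met by Example 1, then it is false in that form. The example has a solution, strict separation and bounded iterates. Theorem 2 is then a valid replacement.
3. If it limits the corrections through some other condition, I have not derived it from that condition.

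Section 2 sets up the learning problem and the algorithm. Section 3 contains the counting proof and examines the role of the corrections. The application to linearly separable local functions is treated in Sect. 4.

## 2 Supervised learning of steady-state outputs

A training set consists of finitely many samples $s$, each specifying an input, an initial state and desired outputs in $\{-1,1\}$. A triple $c=(i,j,s)$ will simply be called a cell, and $M$ denotes the number of such triples. For a given $w$, let $x_c$, $y_c$ and $d_c$ be the steady state, the steady-state output and the desired output of $c$.

At equilibrium, Eq. 1 reads

$$Ax_c=Y_c^Tw.\tag{4}$$

The first four entries of $Y_c$ are the sums of the outputs over the four pairs of opposite neighbors, and **the fifth entry is $y_c$**. The next five are formed in the same way from the inputs, and the last is 1. Eight entries lie in $[-2,2]$ and three in $[-1,1]$, so $\|Y_c\|^2\le35$.

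The mismatch set, the error and the update direction are

$$D=\{c:y_c\ne d_c\},\qquad E=|D|,\qquad G=-\sum_{c\in D}d_cY_c.\tag{5}$$

A weight vector is *admissible* if $a_5>A$, and it is a *solution* if also $E=0$. Quantities evaluated at the $n$th iterate $w(n)$ carry the argument $n$, and $e_k$ is the $k$th coordinate vector.

The RPLA starts from an admissible $w(0)$ and uses a constant learning rate $\eta>0$. It stops if $E(n)=0$. Otherwise, step $n$ forms the trial vector

$$\hat w(n)=w(n)-\eta\,G(n).\tag{6}$$

If $\hat w(n)$ is admissible, then $w(n+1)=\hat w(n)$. If it is not, a *correction* replaces it by an admissible vector $w(n+1)$. The correction rule is arbitrary unless specified. Two particular rules will be considered.

- *Magnification* multiplies $\hat w(n)$ by $\mu A/\hat a_5(n)$, for a fixed $\mu>1$. This factor is defined and positive whenever $\eta\le A/M$.
- *Resetting* replaces $\hat a_5(n)$ by a fixed $\alpha>A$ and keeps the other entries.

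Throughout Sect. 3, the steady-state outputs met during the run are assumed to be bipolar, that is, $y_c=\pm1$. This is the usual setting of the RPLA, and it excludes only trajectories ending at unstable equilibria.

## 3 Convergence of the algorithm

### 3.1 The self-feedback coefficient counts the mismatches

**Theorem 1** Let $\eta>0$, the admissible initial vector and the correction rule be arbitrary. A run with bipolar outputs reaches a solution in finitely many steps if and only if it makes finitely many corrections. If it makes none from step $n_0$ on, it stops after fewer than $(a_5(n_0)-A)/\eta$ further steps.

*Proof* A mismatching cell has $y_c=-d_c$, so the fifth entry of $-d_cY_c$ is 1. Hence

$$G_5=E.\tag{7}$$

Suppose that no correction is made from step $n_0$ on. Every step performed has $E(n)\ge1$, so every iterate $w(N)$ with $N\ge n_0$ satisfies

$$A<a_5(N)=a_5(n_0)-\eta\sum_{n=n_0}^{N-1}E(n)\le a_5(n_0)-\eta\,(N-n_0).\tag{8}$$

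Thus $N-n_0<(a_5(n_0)-A)/\eta$. The run therefore stops, and it can stop only at a solution. Conversely, a finite run makes finitely many corrections. ∎

The existence of a solution is a consequence here, not a hypothesis. Equation 8 also gives the exact number of mismatches in an uncorrected run: it is the total decrease of $a_5$ divided by $\eta$.

### 3.2 Why the corrections cannot be ignored

A small learning rate might be expected to keep the iterates admissible. By Eq. 8, however, a run that finds no solution must violate the constraint, however small $\eta$ is. This can happen forever even in the simplest separable problem.

**Example 1** Take one cell with zero boundary values, and one sample with $u=0$, $x(0)=1$ and $d=-1$. Then

$$\dot x=-Ax+a_5f(x)+I.$$

Let $w$ be admissible. If $a_5+I\ge A$, the state remains in $[1,\infty)$ and $y=1$. If $a_5+I<A$, then $\dot x\le a_5-A+I<0$ on $[-1,1]$, so $y=-1$. The output is thus always bipolar, and the solutions are the admissible vectors with $a_5+I<A$. One of them is $w^*=2Ae_5-4Ae_{11}$.

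At every admissible nonsolution $w$ one has $G=e_5+e_{11}$, and therefore

$$G^Tw^*=-2A<0<A\le G^Tw.\tag{9}$$

This is separation with a uniform margin, as required in the classical perceptron proofs.

Now run the RPLA with magnification, any $\eta\in(0,A]$ and $I(0)\ge a_5(0)>A$. Equation 6 subtracts the same number from $I$ and $a_5$, and magnification multiplies both by the same positive number. Hence $I(n)\ge a_5(n)>A$ for all $n$, and no iterate is a solution.

Boundedness of the iterates does not help. If $w(0)=t_0(e_5+e_{11})$ with $t_0>A$, then $w(n)=t_n(e_5+e_{11})$ with $A<t_n\le\max\{t_0,\mu A\}$ for all $n$.

### 3.3 Sufficient conditions for convergence

In view of Example 1, a theorem based on separation must restrict the correction rule or the initial vector. Either restriction can be made to suffice, with no assumption on the number of corrections. The proof uses Ridgway's distance estimate. The added point is that Eq. 7 supplies the margin, so a non-strict inequality is enough.

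**Theorem 2** Let $w^*$ be admissible, for instance a solution. Fix $\alpha$ with $A<\alpha<a_5^*$, and put $\delta=a_5^*-\alpha$ and $v=w^*-\delta e_5$. Consider a run with bipolar outputs and $0<\eta\le\delta/(35M)$, whose nonsolution iterates satisfy

$$G(n)^Tw^*\le A\sum_{c\in D(n)}|x_c(n)|.\tag{10}$$

The run reaches a solution in at most $\|w(0)-v\|^2/(\eta\delta)$ steps in each of the following cases.

i) The correction is resetting to $\alpha$, and $w(0)$ is any admissible vector.

ii) The correction is arbitrary, magnification included, and $\|w(0)-v\|<\alpha-A$.

*Proof* Consider a nonsolution iterate and omit the argument $n$. For $c\in D$ one has $-d_cx_c=y_cx_c=|x_c|$. By Eq. 4, the right side of Eq. 10 is therefore $G^Tw$. Equations 7 and 10 give

$$G^T(w-v)=G^T(w-w^*)+\delta G_5\ge\delta E.$$

Since $\|G\|^2\le35E^2\le35ME$ and $E\ge1$,

$$\|\hat w-v\|^2\le\|w-v\|^2-2\eta\delta E+35M\eta^2E\le\|w-v\|^2-\eta\delta.\tag{11}$$

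In case i), a correction changes the fifth entry of $\hat w-v$ to zero, so it cannot increase the distance to $v$. In case ii), the open ball of radius $\alpha-A$ about $v$ consists of admissible vectors. By Eq. 11 and induction, all trial vectors lie in this ball, so no correction occurs.

In both cases the nonnegative number $\|w(n)-v\|^2$ falls by at least $\eta\delta$ at each step, which proves the bound. ∎

Equation 10 holds in particular under the usual separation condition $G(n)^Tw^*\le0$. The distance condition in case ii) can be met whenever $\|w(0)-w^*\|<a_5^*-A$, by taking $\delta$ smaller than half the difference between the two sides.

## 4 Learning linearly separable local functions

Güzeliş et al. (1999) also state that the RPLA can learn linearly separable local functions of the input. With a suitable initialization, this holds for every correction rule.

Let $a_1,\dots,a_4$ be held at zero, and let all initial states be zero. Write $p=[b_1\ \cdots\ b_5\ I]^T$, and let $U_c$ consist of the last six entries of $Y_c$. Then $U_c$ depends only on the input, and $\|U_c\|^2\le18$. Each cell obeys

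$$\dot x=-Ax+a_5f(x)+p^TU_c,\qquad x(0)=0.$$

For $a_5>A$, the state moves into saturation on the side given by the sign of $p^TU_c$, and it stays at zero if $p^TU_c=0$. Hence $D=\{c:d_c\,p^TU_c\le0\}$. Zero outputs count as mismatches, so bipolarity need not be assumed in this section.

For a finite training set, linear separability means that some $p^*$ satisfies $d_c\,p^{*T}U_c\ge1$ for all $c$.

**Proposition 1** In this setting, suppose that such a $p^*$ exists, and put $B=18M\|p^*\|^2$. If $p(0)=0$ and $0<\eta<(a_5(0)-A)/B$, then the RPLA makes no correction and reaches a solution in at most $B$ steps.

*Proof* The mismatches are bounded as in Block (1962) and Novikoff (1962). Suppose that step $n$ is performed and that no earlier step made a correction. Put $S=\sum_{k=0}^nE(k)$.

Step $k$ adds $\eta\sum_{c\in D(k)}d_cU_c$ to $p(k)$. This increment has inner product at least $\eta E(k)$ with $p^*$ and at most zero with $p(k)$. Its squared norm is at most $18M\eta^2E(k)$. Summing over $k$ gives

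$$p^{*T}\hat p(n)\ge\eta S,\qquad\|\hat p(n)\|^2\le18M\eta^2S.$$

The Cauchy–Schwarz inequality yields $S\le B$. Since $|y_c|\le1$, it follows that $\hat a_5(n)\ge a_5(0)-\eta S>A$, so step $n$ makes no correction either. By induction no correction ever occurs, and every step performed satisfies $n+1\le S\le B$. ∎

With a symmetric input template, the separating weights must also be symmetric. If the nine input weights are adapted independently, then $U_c\in[-1,1]^{10}$ and the same proof applies. It then covers any finite training set drawn from a linearly separable function on a $3\times3$ neighborhood.

## 5 Conclusion

For runs with bipolar outputs and finitely many corrections, finite convergence of the RPLA follows from the single identity $G_5=E$, at every positive learning rate. Under magnification, the restriction on corrections cannot be replaced by separability, bounded iterates and a small learning rate. Theorem 2 and Proposition 1 give conditions under which it need not be assumed.

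## References

Bauschke HH, Tung TT (2026) Finite convergence of a generalized perceptron algorithm. arXiv:2604.22265

Block HD (1962) The perceptron: a model for brain functioning. I. Rev Mod Phys 34:123–135

Block HD, Levin SA (1970) On the boundedness of an iterative procedure for solving a system of linear inequalities. Proc Amer Math Soc 26:229–235

Chua LO, Yang L (1988) Cellular neural networks: theory. IEEE Trans Circuits Syst 35:1257–1272

Güzeliş C, Karamahmut S (1994) Recurrent perceptron learning algorithm for completely stable cellular neural networks. In: Proc Third IEEE Int Workshop on Cellular Neural Networks and their Applications, Rome

Güzeliş C, Karamahmut S, Genç İ (1999) A recurrent perceptron learning algorithm for cellular neural networks. ARI 51:296–309

Novikoff ABJ (1962) On convergence proofs on perceptrons. In: Proc Symp Mathematical Theory of Automata, vol 12, pp 615–622

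Ridgway WC (1962) An adaptive logic system with generalizing properties. PhD thesis, Stanford University

Rosenblatt F (1962) Principles of neurodynamics. Spartan Books, Washington
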